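# Second-order conditions beyond metric regularity for nonsmooth perturbations of convex inclusion constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper examines how far metric regularity can be removed from Taa's second-order necessary conditions for nonsmooth multiobjective problems in Banach spaces. The constraint is $r(x)\in H(x)$, where $H$ has a closed convex graph, satisfies the Robinson–Ursescu condition and has more than one zero. At the reference point, the objective and the perturbation $r$ are Lipschitzian, strictly Hadamard differentiable and second-order Hadamard directionally differentiable, and $r$ vanishes together with its derivative. We compute, in dual terms, the infimum $\rho$ of the Lipschitz moduli of the perturbations which destroy metric regularity. The corresponding infimum for the primal second-order condition lies between $\rho$ and $(1+\sqrt2)\rho$. It equals $\rho$ when $H$ acts between Hilbert spaces, and it equals $(1+\sqrt2)\rho$ for an explicit convex process from $c_0$ into $\ell_1$. Thus both constants are best possible. For constraints $g(x)\in D$ with data in the same class, we characterize the closed convex sets $D$ for which Robinson's condition alone gives the second-order multiplier rule.

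**Keywords** Vector optimization · Second-order Hadamard directional derivative · Second-order tangent sets · Radius of metric regularity · Interlacing sequences

## 1 Introduction

Second-order necessary conditions are usually derived from a regularity property of the constraints. This is the approach of Cominetti [2], Jourani [10] and Penot [16] in the scalar case, and of Jiménez and Novo [8] in the vector case. For twice differentiable data in finite dimensions, directional metric subregularity is sufficient [6,15]. Taa [19] treated nonsmooth multiobjective problems with inclusion constraints in Banach spaces. He worked in particular with mappings which are Lipschitzian, regular (that is, strictly Hadamard differentiable) and second-order Hadamard directionally differentiable. His necessary conditions for this class assume directional metric regularity. In his final corollaries that assumption gives way to a condition on the linearized data, but the mappings are then required to be strictly Fréchet differentiable.

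It is natural to ask what lies between these two situations. Metric regularity passes from a linearization to the constraint when the remainder has Lipschitz modulus zero [18]. More generally, it does so when this modulus is less than the reciprocal of the modulus of regularity. For arbitrary Lipschitz perturbations that bound is exact in finite dimensions [3] and in Asplund spaces [5]; see also [7]. Other criteria replace smallness by compactness assumptions [11,13]. All these results concern the hypothesis of the second-order conditions, and do not tell us when their conclusion fails. For a failure of the first-order rule under weak differentiability assumptions, see [4].

In order to compare the hypothesis with the conclusion, we consider at $\overline x=0$ the problem

$$
(VP):\quad \begin{cases}\text{Minimize } f(x)\\ \text{subject to } 0\in H(x)-r(x).\end{cases}
$$

Here $H$ has a closed convex graph, $0\in H(0)$, the origin lies in the core of the range of $H$, and $H^{-1}(0)\ne\{0\}$. The mappings $f$ and $r$ belong to the class above, and $r$ and its derivative vanish at $0$. Let $R_{MR}(H)$ be the infimum of the Lipschitz moduli of those $r$ for which metric regularity fails. Let $R_{SO}(H)$ be the corresponding infimum for the second-order condition of [19, Theorem 3.1(a)]. We introduce a constant $\rho(H)$, defined by weak* null approximate normals to the graph of $H$, and prove that

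$$
R_{MR}(H)=\rho(H)\le R_{SO}(H)\le(1+\sqrt2)\,\rho(H).
$$

The examples giving the upper bound leave the contingent cone of the feasible set unchanged, so the failure occurs only at the second order. Between Hilbert spaces, $R_{SO}(H)=\rho(H)$. For a convex process from $c_0$ into $\ell_1$ we prove that $R_{MR}(H)=1$ and $R_{SO}(H)=1+\sqrt2$. In that example feasible points must be found without metric regularity. We obtain them by combining a connectedness argument with Kalton's concentration phenomenon for interlacing sequences [12]. We know of no earlier result which separates these two thresholds.

Section 2 fixes the definitions. Section 3 proves the general estimates. Section 4 treats the extremal example and the constraints $x\in C$, $g(x)\in D$.

## 2 Preliminary results

Let $X$, $Y$ and $Z$ be real Banach spaces, and let $Y^+\subset Y$ be a pointed closed convex cone with nonempty interior. Products carry the maximum norm. We write $B_X$ for the closed unit ball, $s(\cdot,S)$ for the support function of $S$, $S^o$ for the negative polar, $N(S,0)$ for the normal cone of convex analysis, and $t^+=\max\{t,0\}$. We put $\inf\emptyset=+\infty$.

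For a set $S$ containing $0$, the contingent cone and the second-order contingent set are

$$
K(S,0)=\{v:\exists t_n\to0^+,\ \exists v_n\to v,\ t_nv_n\in S\},
$$
$$
K^2(S,0,v)=\{w:\exists t_n\to0^+,\ \exists w_n\to w,\ t_nv+t_n^2w_n\in S\}.
$$

Replacing $\exists t_n$ by $\forall t_n$ in the last formula defines $k^2(S,0,v)$.

**Definition 2.1** A mapping $h$ from $X$ into a Banach space is *admissible* if it is Lipschitzian near $0$ and the following limits exist for all $v,w\in X$:

$$
dh(0;v)=\lim_{(t,x)\to(0^+,0)}t^{-1}[h(x+tv)-h(x)],
$$
$$
d^2h(0;v,w)=\lim_{(t,u)\to(0^+,w)}t^{-2}[h(tv+t^2u)-h(0)-t\,dh(0;v)].
$$

It is a *remainder* if moreover $h(0)=0$ and $dh(0;\cdot)=0$. We denote by $\operatorname{lip}h$ the infimum of the Lipschitz constants of $h$ on neighborhoods of $0$.

Existence of the first limit is called regularity in [19]. It makes $dh(0;\cdot)$ additive, hence linear and continuous. Adding and subtracting $h(tv)$ gives, as in [19, Proposition 2.1],

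$$
d^2h(0;v,w)=dh(0;w)+d^2h(0;v,0).\tag{1}
$$

A remainder $r$ is strictly Fréchet differentiable at $0$ exactly when $\operatorname{lip}r=0$.

Throughout, $H$ is a multifunction from $X$ into $Z$ such that

**(A)** the graph $G$ of $H$ is closed and convex, $0\in H(0)$, and $0\in\operatorname{Core}H(X)$.

Put $G_1=G\cap(B_X\times B_Z)$. By the Robinson–Ursescu theorem [17,20], there is $\kappa>0$ such that

$$
\text{for each } z\in\kappa B_Z \text{ there is } x \text{ with } (x,z)\in G_1.\tag{2}
$$

For a remainder $r:X\to Z$, put $F_r=H-r$ and $E_r=F_r^{-1}(0)$. The origin is a local weak efficient solution of $(VP)$ if $f(x)-f(0)\notin-\operatorname{Int}Y^+$ for all $x\in E_r$ near $0$. A direction $v$ is *critical* if $v\in K(E_r,0)$ and $df(0;v)\in\operatorname{bd}(-Y^+)$.

As in [19], $D_K^2F_r((0,0),(v,0))$ is the multifunction whose graph is $K^2(\operatorname{Gr}F_r,0,(v,0))$. Its set of zeros is, by (1),

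$$
\Lambda_r(v)=\{w:(w,d^2r(0;v,0))\in K^2(G,0,(v,0))\}.
$$

We consider three properties of $r$.

- **(MR)** There is $a>0$ such that $d(x,F_r^{-1}(y))\le a\,d(y,F_r(x))$ for all $(x,y)$ near $(0,0)$.
- **(T)** $\Lambda_r(v)\subset K^2(E_r,0,v)$ for all $v\in X$.
- **(SO)** For every $(Y,Y^+)$, every admissible $f:X\to Y$ for which $0$ is a local weak efficient solution of $(VP)$, and every critical direction $v$, no $w\in\Lambda_r(v)$ satisfies
$$d^2f(0;v,w)\in\operatorname{Int}K(-Y^+,df(0;v)).$$

Here $K(-Y^+,y)=K(-Y^+-y,0)$. Property (SO) is conclusion (a) of [19, Theorem 3.1] for admissible objectives, any convex constraint $x\in C$ being included in $H$. The next lemma contains the standard argument behind that theorem.

**Lemma 2.1** *One has* (MR) $\Rightarrow$ (T) $\Rightarrow$ (SO).

*Proof* If $w\in\Lambda_r(v)$, there are $t_n\to0^+$ and $w_n\to w$ with $d(0,F_r(t_nv+t_n^2w_n))=o(t_n^2)$. Under (MR), the distance from $t_nv+t_n^2w_n$ to $E_r$ is $o(t_n^2)$. This gives (T).

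Assume (T), and let $f,v,w$ violate (SO). Put $y=df(0;v)$. There are $x_n\in E_r$ tending to $0$ such that $f(x_n)-f(0)=t_n(y+t_ny_n)$, where $t_n\to0^+$ and $y_n\to d^2f(0;v,w)$. Since

$$\operatorname{Int}K(-Y^+,y)=\bigcup_{\mu>0}\mu(-\operatorname{Int}Y^+-y),$$

there is $\varepsilon>0$ with $y+\varepsilon y_n\in-\operatorname{Int}Y^+$ for large $n$. By convexity $y+t_ny_n\in-\operatorname{Int}Y^+$ for large $n$, contradicting weak efficiency. □

We define

$$
R_{MR}(H)=\inf\{\operatorname{lip}r:\text{(MR) fails}\},\qquad R_{SO}(H)=\inf\{\operatorname{lip}r:\text{(SO) fails}\},
$$

where $r$ runs over all remainders.

**Definition 2.2** Put $\sigma(x^*,z^*)=s((x^*,z^*),G_1)\ge0$. A sequence $(x_n^*,z_n^*)$ in $X^*\times Z^*$ is *singular* if it is weak* null, $\|z_n^*\|=1$ and $\sigma(x_n^*,z_n^*)\to0$. We set

$$
\rho(H)=\inf\{\limsup_n\|x_n^*\|:(x_n^*,z_n^*)\text{ is singular}\}.
$$

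By (2), $\kappa\|z^*\|\le\|x^*\|+\sigma(x^*,z^*)$. Hence $\kappa\le\rho(H)\le+\infty$.

## 3 Thresholds for second-order conditions in the general case

We begin with the lower estimate. It is a quantitative relative of the criteria in [11,13], and its proof uses the classical Lyusternik–Graves iteration.

**Theorem 3.1** *Let* (A) *hold and let $r$ be a remainder with $\operatorname{lip}r<\rho(H)$. Then* (MR), (T) *and* (SO) *hold.*

*Proof* Fix $L$ with $\operatorname{lip}r<L<\rho(H)$. For small $\delta>0$ put

$$
p_\delta(h)=\sup\{t^{-1}\|r(x+th)-r(x)\|:t>0,\ \|x\|<\delta,\ \|x+th\|<\delta\}.
$$

This function is symmetric and positively homogeneous. It is subadditive, because a segment in the open ball with direction $h+h'$ can be replaced by a fine zigzag in that ball with directions $h$ and $h'$. Thus $p_\delta$ is a seminorm and $p_\delta\le L\|\cdot\|$. Regularity gives $p_\delta(h)\to0$ as $\delta\to0$, for each $h$.

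We claim that there are $\delta,M>0$ and $\theta<1$ such that

$$
\text{for each unit vector } e\in Z \text{ there is } (h,k)\in MG_1 \text{ with } p_\delta(h)+\|e-k\|\le\theta.\tag{3}
$$

Otherwise, for each large $n$ there is a unit vector $e_n$ such that the seminorm $(h,k)\mapsto p_{1/n}(h)+\|k\|$ exceeds $1-1/n$ on the convex set $(0,e_n)-nG_1$. The Hahn–Banach theorem gives $(x_n^*,z_n^*)$ with

$$
|x_n^*|\le p_{1/n},\qquad\|z_n^*\|\le1,\qquad\langle z_n^*,e_n\rangle-n\sigma(x_n^*,z_n^*)\ge1-1/n.
$$

Thus $\|x_n^*\|\le L$, $x_n^*\to0$ weak*, $\|z_n^*\|\to1$ and $\sigma(x_n^*,z_n^*)\to0$. By (2), $\limsup\langle z_n^*,z\rangle\le0$ for every $z\in\kappa B_Z$, so $z_n^*\to0$ weak*. After normalization we obtain $\rho(H)\le L$, a contradiction.

Choose $0<\eta<\min\{\delta,1\}$ with $\theta':=\theta+M(1+L)\eta<1$, and put $a=2M/(1-\theta')$. Fix $y\in Z$. For $\xi=(x,z)\in G$ let $e(\xi)=y+r(x)-z$. Suppose that

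$$
\|\xi\|+a\|e(\xi)\|\le\eta.\tag{4}
$$

If $e=e(\xi)\ne0$, apply (3) to $e/\|e\|$, and put $\mu=M\|e\|\le1$ and

$$\xi'=(x',z')=(1-\mu)\xi+\|e\|(h,k)\in G.$$

Then $\|\xi'-\xi\|\le2\mu=(1-\theta')a\|e\|$, so $\|\xi'\|\le\eta$. Moreover

$$
\|e(\xi')\|\le\big\|e-\|e\|k\big\|+\mu\|z\|+p_\delta(x'-x)\le\theta'\|e\|.
$$

Hence $\xi'$ again satisfies (4). The iterates converge to a zero of $e(\cdot)$ in $G$, and therefore $d(x,F_r^{-1}(y))\le a\|e(\xi)\|$.

Taking $\xi=0$ shows that $d(x,F_r^{-1}(y))\le\|x\|+a\|y\|$ for small $y$ and all $x$. Now let $x,y$ be small and $y'\in F_r(x)$. If $a\|y-y'\|\ge\|x\|+a\|y\|$, we get $d(x,F_r^{-1}(y))\le a\|y-y'\|$ at once. Otherwise $\xi=(x,y'+r(x))$ and $e(\xi)=y-y'$ are $O(\|x\|+\|y\|)$. Then (4) holds and gives the same inequality. This proves (MR), and Lemma 2.1 completes the proof. □

Three lemmas prepare the upper estimates. Suppose that $H^{-1}(0)\ne\{0\}$. Fix a unit vector $v$ with $0\in H(tv)$ for small $t>0$, and $\ell\in X^*$ with $\|\ell\|=\ell(v)=1$. Put $Qx=x-\ell(x)v$ and $t_j=4^{-j}$.

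For $j\ge1$, let $\lambda_j$ be the continuous function which equals $1$ on $[t_j,2t_j]$, vanishes outside $(t_j/2,4t_j)$, and is affine on the two remaining intervals. Then $\sum_j\lambda_j\le1$, with equality on $(0,1/2]$. On $[t_{j+1},t_j]$ only $\lambda_j$ and $\lambda_{j+1}$ can be nonzero.

**Lemma 3.1** *Let $p_j\le L_j\|\cdot\|$ be seminorms on $X$ which tend pointwise to $0$, with $\limsup L_j\le L<\infty$. Let $\varphi_j$ be mappings from $X$ into a Banach space such that*

$$\|\varphi_j(x)\|\le3t_j^2,\qquad\|\varphi_j(x)-\varphi_j(x')\|\le p_j(x-x').$$

*Then $\varphi(x)=\sum_j\lambda_j(\ell(x))\varphi_j(x)$ is regular at $0$ with derivative zero, $\operatorname{lip}\varphi\le L$, and $\|\varphi(x)\|\le12(\ell(x)^+)^2$.*

*Proof* If $\lambda_j(\ell(x))\ne0$ then $t_j<2\ell(x)$, which gives the last assertion. For $\|x\|,\|x'\|\le t_J/2$ only indices $j>J$ contribute. Since $\lambda_j$ is $(2/t_j)$-Lipschitzian,

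$$
\|\varphi(x)-\varphi(x')\|\le\sup_{j>J}p_j(x-x')+\sum_{j>J}6t_j\|x-x'\|.
$$

The other assertions follow on letting $J\to\infty$. □

Sums of localized rank-one perturbations are familiar from radius theorems [5,7]. To destroy metric regularity it suffices to remove feasible points at a sequence of scales. To destroy (SO) we remove them at all small scales, and this is the role of condition (iv) below.

**Lemma 3.2** *Let $x_j^*\in X^*$, $z_j^*\in Z^*$ and $y_j\in B_Z$, $j\ge1$, satisfy*

(i) *$x_j^*\to0$ weak\*, $\|x_j^*\|\le L$ and $\langle x_j^*,v\rangle=0$,*

(ii) *$\sigma(x_j^*,z_j^*)<t_{j+1}^3$,*

(iii) *$\langle z_j^*,y_j\rangle\ge1$.*

*Then there is a remainder $r$ with $\operatorname{lip}r\le L$ and $d^2r(0;\cdot,\cdot)=0$ such that*

(a) *$K(E_r,0)=K(H^{-1}(0),0)$,*

(b) *no constant $a$ satisfies $d(tv,E_r)\le a\,d(0,F_r(tv))$ for all small $t>0$.*

*Suppose in addition that*

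(iv) *$\langle z_j^*,y_{j+1}\rangle\ge1$.*

*Then there is a real valued remainder $f$ which vanishes on $E_r$ near $0$ and satisfies $d^2f(0;v,w)=-1$ for all $w$. In particular* (SO) *fails.*

*Proof* For $j\ge0$ consider the seminorms

$$
q_j(x)=\sup_{k\ge\max\{j-1,1\}}|\langle x_k^*,x\rangle|+t_j^{1/2}\|Qx\|.
$$

They decrease pointwise to $0$, vanish at $v$, and satisfy $q_j\le(L+2t_j^{1/2})\|\cdot\|$. Define

$$
\alpha_j(x)=\min\{q_j(x)+t_j^3,\ (3t_j^2-q_j(x))^+\},\qquad r(x)=\sum_{j\ge1}\lambda_j(\ell(x))\alpha_j(x)y_j,
$$
$$
\psi(x)=\sum_{j\ge1}\lambda_j(\ell(x))\min\{q_{j-1}(x),t_j^2\},\qquad f(x)=\min\{0,\ 16\psi(x)-(\ell(x)^+)^2\}.
$$

By Lemma 3.1, the mappings $r$ and $\psi$, and hence $f$, are Lipschitzian near $0$ and regular with derivative zero. Also $\operatorname{lip}r\le L$.

To compute the second-order derivatives, let $x=tu+t^2w'$ with $(t,w')\to(0^+,w)$. The indices which contribute satisfy $\ell(x)/4<t_j<2\ell(x)$. There are three cases.

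- If $\ell(u)\le0$, then $\ell(x)^+=O(t^2)$, so $r(x)$ and $f(x)$ are $O(t^4)$.
- If $\ell(u)>0$ and $Qu\ne0$, then for some $c>0$ and all small $t$ we have $q_{j-1}(x)\ge q_j(x)\ge ct^{3/2}>3t_j^2$. Thus $r(x)=0$, $16\psi(x)\ge\ell(x)^2$ and $f(x)=0$.
- If $u=\mu v$ with $\mu>0$, then $q_j(x)\le q_{j-1}(x)=t^2q_{j-1}(w')=o(t^2)$. Thus $r(x)=o(t^2)$ and $f(x)=-\mu^2t^2+o(t^2)$.

Hence $r$ and $f$ are remainders with the stated derivatives.

(a) Theorem 3.1, applied to the zero remainder, gives $d(x,H^{-1}(0))\le a\|r(x)\|=O(\|x\|^2)$ for small $x\in E_r$. This proves the inclusion $\subset$.

The cone $K(H^{-1}(0),0)$ is the closed cone generated by $H^{-1}(0)$. If $u\in H^{-1}(0)$ is not a positive multiple of $v$, then $r(tu)=0$, and so $tu\in E_r$, for small $t$. It remains to show that $v\in K(E_r,0)$. By (2), choose $h_j\in B_X$ with $\kappa y_j\in H(h_j)$. For large $j$ and $0\le\mu\le3t_j^2/\kappa$, the point $x(\mu)=(1-\mu)\frac32t_jv+\mu h_j$ satisfies

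$$\mu\kappa y_j\in H(x(\mu)),\qquad\ell(x(\mu))\in[t_j,2t_j].$$

Since $0\le\alpha_j\le3t_j^2$, the intermediate value theorem gives $\mu$ with $\alpha_j(x(\mu))=\mu\kappa$. Then $x(\mu)\in E_r$ and $x(\mu)=\frac32t_jv+O(t_j^2)$, as required.

(b) For every small $x\in E_r$ we have $(x,r(x))\in G_1$, so (ii) gives

$$
\langle x_j^*,x\rangle+\langle z_j^*,r(x)\rangle<t_{j+1}^3\quad\text{for all } j.\tag{5}
$$

Suppose that $\ell(x)\in[t_j,2t_j]$ and $q_j(x)\le t_j^2$. Then $r(x)=(q_j(x)+t_j^3)y_j$, and (iii) makes the left side of (5) at least $t_j^3$, which is impossible. It follows that for $\xi_j=\frac32t_jv$ and large $j$,

$$
d(\xi_j,E_r)\ge\frac{t_j^2}{L+1},\qquad d(0,F_r(\xi_j))\le\|r(\xi_j)\|\le t_j^3.
$$

This proves (b).

Finally assume (iv), and let $x\in E_r$ be small. If $\ell(x)\le0$ then $f(x)=0$. Otherwise $\ell(x)\in[t_{j+1},t_j]$ for some $j$. If $q_j(x)\le t_{j+1}^2$, then for $i=j,j+1$,

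$$\alpha_i(x)=q_i(x)+t_i^3\ge|\langle x_j^*,x\rangle|+t_{j+1}^3.$$

By (iii) and (iv) this contradicts (5). Hence $q_j(x)>t_{j+1}^2$. Therefore $16\psi(x)\ge t_j^2\ge\ell(x)^2$ and $f(x)=0$.

Thus $0$ is a local minimizer, and $v$ is critical by (a). Since $0\in\Lambda_r(v)$ and $d^2f(0;v,0)=-1$, property (SO) fails for $Y^+=\mathbb R^+$. □

**Lemma 3.3** *If $L>\rho(H)$, there are sequences satisfying* (i)–(iii) *of Lemma 3.2. They can be chosen to satisfy* (iv) *as well in each of the following cases:*

(a) *$L>(1+\sqrt2)\rho(H)$,*

(b) *$X$ and $Z$ are Hilbert spaces.*

*Proof* Let $L'>\rho(H)$ be close to $\rho(H)$ and let $\varepsilon>0$ be small. Take a singular sequence, indexed by $n\ge0$, with $\limsup\|x_n^*\|<L'$. Replacing $x_n^*$ by $x_n^*-\langle x_n^*,v\rangle\ell$ changes it by a norm null sequence. So we may assume that $\|x_n^*\|\le L'$ and $\langle x_n^*,v\rangle=0$.

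Each pair of functionals constructed below is a nonnegative combination, with bounded coefficients, of at most two consecutive terms of a subsequence. Since $\sigma$ is sublinear, (ii) is secured by choosing that subsequence sufficiently sparse.

Choose $u_n\in B_Z$ with $\langle z_n^*,u_n\rangle\ge1-\varepsilon$. Taking $y_j=u_j$ and dividing the functionals by $1-\varepsilon$ proves the first assertion.

(a) By diagonal extraction we may assume that $b=\lim_n\lim_m\langle z_n^*,u_m\rangle$ exists. After a further extraction,

$$
|\langle z_n^*,u_m\rangle-b|\le\varepsilon,\qquad|\langle z_m^*,u_n\rangle|\le\varepsilon\qquad(n<m).
$$

For $j\ge1$ put

$$
\tilde y_j=\begin{cases}b^{-1}u_{j+1}&\text{if }|b|\ge\sqrt2-1,\\ \sqrt2\,u_{j-1}+u_j&\text{if }|b|<\sqrt2-1.\end{cases}
$$

In both cases $\|\tilde y_j\|\le1+\sqrt2$, and

$$\langle z_i^*,\tilde y_j\rangle\ge1-(1+\sqrt2)\varepsilon\ge1-3\varepsilon\qquad(i=j-1,\ j).$$

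It suffices to take $y_j=\tilde y_j/(1+\sqrt2)$ and to multiply the functionals by $(1+\sqrt2)/(1-3\varepsilon)$.

(b) Identify the spaces with their duals. We may assume that $|\langle x_n^*,x_{n+1}^*\rangle|\le\varepsilon L'^2$ and $|\langle z_n^*,z_{n+1}^*\rangle|\le\varepsilon$. Fix $N$ with $\cos\frac{\pi}{2N}\ge1-\varepsilon$. For $j=nN+i$ with $0\le i<N$, put

$$
(\xi_j,\zeta_j)=\cos\tfrac{i\pi}{2N}\,(x_n^*,z_n^*)+\sin\tfrac{i\pi}{2N}\,(x_{n+1}^*,z_{n+1}^*).
$$

Then $\|\xi_j\|^2\le(1+\varepsilon)L'^2$, $1-\varepsilon\le\|\zeta_j\|^2\le1+\varepsilon$ and $\langle\zeta_j,\zeta_{j+1}\rangle\ge1-2\varepsilon$. Take $y_j=\zeta_j/\sqrt{1+\varepsilon}$ and the functionals $\frac{\sqrt{1+\varepsilon}}{1-2\varepsilon}(\xi_j,\zeta_j)$. □

These results combine into the general estimate.

**Theorem 3.2** *Let* (A) *hold and let $H^{-1}(0)\ne\{0\}$. Then*

$$
R_{MR}(H)=\rho(H)\le R_{SO}(H)\le(1+\sqrt2)\rho(H).
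$$

*If $X$ and $Z$ are Hilbert spaces, then $R_{SO}(H)=\rho(H)$.*

*Proof* The lower estimates follow from Theorem 3.1, and the upper estimates from Lemmas 3.2 and 3.3. □

**Remark 3.1** By Lemma 3.2(b), the value $R_{MR}(H)$ is unchanged if (MR) is weakened to the directional metric regularity of [19] in the direction $v$, or even to metric subregularity in that direction. The objective in Lemma 3.2 is admissible but nonsmooth. We make no claim about the threshold for smooth objectives only, or about remainders whose modulus equals a threshold.

## 4 Thresholds for second-order conditions in special cases

We first show that $1+\sqrt2$ cannot be lowered. Let $X=c_0$, with its coordinatewise order, unit vectors $e_n$ and closed unit ball $B$. Let $Z=\ell_1=c_0^*$ and $\beta=\sqrt2-1$, so that $1/\beta=1+\sqrt2$. Define $T:\ell_1\to c_0$ and $H_0$ by

$$
(Tz)_n=z_n-\beta\sum_{m>n}z_m,\qquad H_0(x)=\{z\in\ell_1:Tz\le x\}.
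$$

Then $\|T\|=1$. For $n<m$, the nonzero coefficients of the linear form $\beta(Tz)_n+(1-\beta)(Tz)_m$ are among $\beta$, $-\beta^2$, $1-\beta-\beta^2=\beta$ and $-\beta$. Consequently

$$
\min\{(Tz)_n,(Tz)_m\}\le\beta\|z\|\qquad(n\ne m).\tag{6}
$$

The next lemma is a form, for $\ell_1$, of the concentration property introduced by Kalton [12]. We include a proof because we need to identify the point of concentration. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$.

**Lemma 4.1** *Let $\delta>0$ and let $\chi:\mathbb N^M\to\ell_1$ be bounded. Suppose that $\|\chi(\bar n)-\chi(\bar m)\|\le\delta$ whenever $n_1<m_1<\dots<n_M<m_M$. Let $\chi_0=\lim_{n_1}\cdots\lim_{n_M}\chi(\bar n)$, the limits being weak\* limits along $\mathcal U$. Then there is an infinite set of integers all of whose increasing $M$-tuples $\bar n$ satisfy $\|\chi(\bar n)-\chi_0\|<\delta$.*

*Proof* All limits are taken along $\mathcal U$. If $(d_n)$ is bounded in $\ell_1$ with weak* limit $0$, then

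$$\lim_n\|z+d_n\|=\|z\|+\lim_n\|d_n\|\qquad(z\in\ell_1).\tag{7}$$

This is clear for finitely supported $z$, and follows in general by density.

Let $\chi_i(n_1,\dots,n_i)$ be the iterated weak* limit of $\chi$ in its last $M-i$ variables. Put $c_i=\lim_{n_1}\cdots\lim_{n_i}\|\chi_i-\chi_{i-1}\|$. Applying (7) repeatedly, starting with the innermost variable, gives

$$
\lim_{n_1}\cdots\lim_{n_M}\|\chi(\bar n)-\chi_0\|=\sum_{i=1}^Mc_i,
$$
$$
\lim_{n_1}\lim_{m_1}\cdots\lim_{n_M}\lim_{m_M}\|\chi(\bar n)-\chi(\bar m)\|=2\sum_{i=1}^Mc_i.
$$

So the first limit is at most $\delta/2$.

Now choose integers successively, preserving the following property. Whenever an increasing $i$-tuple of chosen integers, $0\le i\le M$, is substituted for the first $i$ variables of $\|\chi(\bar n)-\chi_0\|$, the iterated limit in the remaining variables is less than $\delta$. Each step imposes finitely many conditions, and each condition holds on a member of $\mathcal U$. □

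The following lemma replaces metric regularity. Fix $0<L<1+\sqrt2$ and put $\gamma=(1-\beta L)/4>0$. Let $J$ be an interval and let $a:J\to c_0$ be continuous. Let $\phi:J\times B\to\ell_1$ be $L$-Lipschitzian in its second variable, and continuous in its first variable uniformly with respect to the second. Put

$$\Psi(t,u)=T\phi(t,u)-a(t)-u\in c_0.$$

For $\tau>0$, we call a connected set $\Gamma\subset J\times(1-2\tau)B$ a *$\tau$-system* if $\tau<1/2$ and, for every $n$,

$$
\Psi_n\le\gamma\tau\ \text{ on }\Gamma,\qquad\Psi_n\le-3\tau\ \text{ at some point of }\Gamma.\tag{8}
$$

**Lemma 4.2** *If $\Gamma$ is a $\tau$-system, there are $(t,u_0)\in\Gamma$ and $u\in B$ such that $\|u-u_0\|\le2\tau$ and $\Psi(t,u)\le0$.*

*Proof* Put $\tau'=\gamma\tau/3$. It suffices to find $(t,u_0)\in\Gamma$ and a $\tau'$-system contained in $\{t\}\times(u_0+\tau B)$. Indeed, repeating this step with $\tau_k=(\gamma/3)^k\tau$ gives points $(t,u_k)$ with $\|u_{k+1}-u_k\|\le\tau_k$ and $\Psi_n(t,u_k)\le\gamma\tau_k$ for all $n$. Their limit has the required properties.

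Fix an integer $M\ge12L/\gamma^2$. For $\bar n\in\mathbb N^M$ put

$$b_{\bar n}=\frac{\tau}{M}\sum_{i=1}^M(e_1+\dots+e_{n_i}).$$

For $p=(t,u)\in\Gamma$, let $\Delta(p)$ be the iterated weak* limit, as in Lemma 4.1, of

$$\chi^p(\bar n)=\phi(t,u+b_{\bar n})-\phi(t,u).$$

The norm is weak* lower semicontinuous, and the mappings $p\mapsto\chi^p(\bar n)$ are equicontinuous. Hence $\|\Delta(p)\|\le L\tau$ and $\Delta$ is norm continuous. So $W=\Psi+T\Delta$ is continuous from $\Gamma$ into $c_0$, and the sets

$$V_n=\{p\in\Gamma:W_n(p)\ge(1-2\gamma)\tau\}$$

form a locally finite family of closed subsets of $\Gamma$.

On $V_n$, (8) gives $(T\Delta)_n\ge(1-3\gamma)\tau>\beta L\tau$. By (6), the sets $V_n$ are therefore pairwise disjoint. None of them equals $\Gamma$, since $W_n\le(L-3)\tau<0$ at a point where $\Psi_n\le-3\tau$. If they covered $\Gamma$, each would be open as well as closed, contradicting connectedness. Thus there is $p=(t,u_0)\in\Gamma$ with

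$$W_n(p)<(1-2\gamma)\tau\quad\text{for all } n.\tag{9}$$

Interlacing tuples satisfy $\|b_{\bar n}-b_{\bar m}\|=\tau/M$. Hence Lemma 4.1 applies to $\chi^p$ with $\delta=L\tau/M$. Let $k_1<k_2<\cdots$ be the resulting integers. Discarding finitely many of them, we may assume that $W_n(p)\le\gamma\tau'/2$ for $n>k_1$.

For $j\ge0$ put $b^j=b_{(k_{j+1},\dots,k_{j+M})}$, so that $\|b^{j+1}-b^j\|=\tau/M$. Every $b$ in the segment $[b^j,b^{j+1}]$ satisfies

$$\|\phi(t,u_0+b)-\phi(t,u_0)-\Delta(p)\|\le2L\tau/M\le\gamma\tau'/2,$$

and therefore

$$\Psi_n(t,u_0+b)\le W_n(p)+\gamma\tau'/2-b_n.$$

If $n\le k_{j+1}$, then $b_n=\tau$, and by (9) the right side is at most $-\gamma\tau=-3\tau'$. If $n>k_{j+1}$, then $b_n\ge0$ and the right side is at most $\gamma\tau'$. The connected set

$$\{t\}\times\Big(u_0+\bigcup_{j\ge0}[b^j,b^{j+1}]\Big)$$

thus satisfies (8) with $\tau'$ in place of $\tau$. It lies in $J\times(1-\tau)B\subset J\times(1-2\tau')B$, so it is the required $\tau'$-system. □

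We can now show that the upper bound of Theorem 3.2 is attained.

**Theorem 4.1** *The multifunction $H_0$ satisfies the assumptions of Theorem 3.2, and*

$$R_{MR}(H_0)=\rho(H_0)=1,\qquad R_{SO}(H_0)=1+\sqrt2.$$

*Moreover, every remainder $r:c_0\to\ell_1$ with $\operatorname{lip}r<1+\sqrt2$ satisfies* (T).

*Proof* The graph of $H_0$ is a closed convex cone, and $H_0^{-1}(0)$ is the positive cone of $c_0$. Since $z\in H_0(Tz)$, assumption (A) holds and (2) holds with $\kappa=1$. The functionals $x\mapsto-x_n$ and $z\mapsto(Tz)_n$ have norm one and form a singular sequence. Hence $\rho(H_0)=1$. By Theorem 3.2 and Lemma 2.1, only the last assertion remains to be proved.

Let $\operatorname{lip}r<L<1+\sqrt2$, $v\in c_0$ and $w\in\Lambda_r(v)$. Put $z_0=d^2r(0;v,0)$. On a sufficiently small interval $J=(0,\bar t\,]$, the mappings

$$\phi(t,u)=t^{-2}r(tv+t^2(w+u)),\qquad a(t)=t^{-1}v+w$$

satisfy the assumptions preceding Lemma 4.2. The inequality $\Psi(t,u)\le0$ means exactly that $tv+t^2(w+u)\in E_r$.

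Since $(w,z_0)\in K^2(G,0,(v,0))$, we have $v\ge0$, and $(Tz_0-w)_n\le0$ whenever $v_n=0$. As $Tz_0-w\in c_0$, it follows that $\|(Tz_0-a(t))^+\|\to0$ as $t\to0^+$. By (1), $\phi(t,u)\to z_0$ for each $u$. The common Lipschitz bound makes this convergence uniform on compact sets.

Fix $0<\tau\le1/6$. For each compact set $S\subset B$ and all sufficiently small $t$, we obtain

$$\Psi_n(t,u)\le\gamma\tau-u_n\qquad(n\in\mathbb N,\ u\in S).\tag{10}$$

Choose $0<s_0\le\min\{\tau,\bar t\}$ such that (10) holds for $S=\{0\}$ and all $t\le s_0$. For $m\ge1$, choose $0<s_m\le s_0$ such that (10) holds for $S=[0,4\tau e_m]$ and $t=s_m$. Then

$$\Gamma=\big((0,s_0]\times\{0\}\big)\cup\bigcup_{m\ge1}\big(\{s_m\}\times[0,4\tau e_m]\big)$$

is a $\tau$-system. Lemma 4.2 gives $0<t\le\tau$ and $\|u\|\le6\tau$ with $tv+t^2(w+u)\in E_r$. Since $\tau$ is arbitrarily small, $w\in K^2(E_r,0,v)$. □

We now return to arbitrary Banach spaces and consider

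$$
(VP1):\quad\begin{cases}\text{Minimize } f(x)\\ \text{subject to } x\in C\text{ and } g(x)\in D.\end{cases}
$$

Here $C$ and $D$ are closed convex sets containing the origin, $f$ and $g$ are admissible, and $g(0)=0$. Put $A=dg(0;\cdot)$ and $r=g-A$. Let $H(x)=D-Ax$ for $x\in C$, and $H(x)=\emptyset$ otherwise. Then $(VP1)$ has the form $(VP)$, and (A) becomes Robinson's condition

$$0\in\operatorname{Core}(A(C)-D).\tag{11}$$

Under (11), the next theorem relaxes the strict differentiability assumed in [19, Corollary 4.1]. As in [1, Theorem 3.45], the curvature term is taken over a convex subset of the second-order contingent set.

**Theorem 4.2** *Let $0$ be a local weak efficient solution of $(VP1)$ and let $v$ be a critical direction. Suppose that*

(i) *condition* (11) *holds,*

(ii) *$k^2(C,0,v)\ne\emptyset$, and $\mathcal T$ is a nonempty convex subset of $K^2(D,0,Av)$,*

(iii) *$\operatorname{lip}(g-A)<\rho(H)$.*

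*Then there are $y^*\in(-Y^+)^o\setminus\{0\}$ and $z^*\in N(D,0)$ such that*

(a) *$\langle y^*,df(0;v)\rangle=\langle z^*,Av\rangle=0$,*

(b) *$-y^*\circ df(0;\cdot)-z^*\circ A\in N(C,0)$,*

(c) *$\langle y^*,d^2f(0;v,w)\rangle+\langle z^*,d^2g(0;v,w)\rangle\ge s(z^*,\mathcal T)$ for all $w\in k^2(C,0,v)$.*

*Proof* The convex set $P=\{(w,d-Aw):w\in k^2(C,0,v),\ d\in\mathcal T\}$ is contained in $K^2(G,0,(v,0))$. So is $P+\mathbb R^+G$, as one sees by taking convex combinations, with weights $1-\mu t_n^2$ and $\mu t_n^2$, of an approximating sequence and a point of $G$. Let $U=\operatorname{Int}K(-Y^+,df(0;v))$ and

$$\Omega=\{(d^2f(0;v,w)-u,\ z-d^2r(0;v,0)):(w,z)\in P+\mathbb R^+G,\ u\in U\}.$$

This set is convex by (1), and it misses the origin by Theorem 3.1. It has nonempty interior by (2), because $U$ contains arbitrarily large balls. Hence there is $(y^*,z^*)\ne0$ with $\langle y^*,y\rangle\ge\langle z^*,z\rangle$ on $\Omega$.

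Since $U$ is a cone, $y^*\le0$ on its closure. Thus $y^*\in(-Y^+)^o$ and $\langle y^*,df(0;v)\rangle=0$. Since $\mathbb R^+G$ is a cone,

$$\langle y^*,df(0;x)\rangle+\langle z^*,Ax\rangle\ge\langle z^*,d\rangle\qquad(x\in C,\ d\in D).$$

This gives (b) and $z^*\in N(D,0)$, and by (11) it excludes $y^*=0$. The relations $v\in K(C,0)$ and $Av\in K(D,0)$ then give $\langle z^*,Av\rangle=0$. Finally, (c) follows by taking $(w,z)\in P$ and $u\to0$. □

**Corollary 4.1** *For a closed convex set $D\subset Z$ containing $0$, the following are equivalent.*

(a) *There is no weak\* null sequence of unit functionals $z_n^*$ with $s(z_n^*,D\cap B_Z)\to0$.*

(b) *Theorem 4.2 holds without assumption* (iii) *for every problem $(VP1)$ with this set $D$.*

*Proof* Since $\{0\}\times(D\cap B_Z)\subset G_1$, condition (a) excludes singular sequences. So $\rho(H)=+\infty$ and (b) holds.

Conversely, let $(z_n^*)$ violate (a). Take $C=X=\mathbb R\times Z$, $A(t,z)=z$ and $v=(1,0)$. Then (11) holds, and $\sigma(z_n^*\circ A,z_n^*)\le2s(z_n^*,D\cap B_Z)$. Hence $\rho(H)\le1$. Let $r$ and $f$ be given by Lemmas 3.2 and 3.3, and put $g=A+r$. With $\mathcal T=\{0\}$ and $w=0$, conclusion (c) of Theorem 4.2 would read $-y^*\ge0$, whereas $y^*>0$. □

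**Remark 4.1** Condition (a) is the form taken by sequential normal compactness [13] for convex sets. It holds when $D$ has nonempty interior. It fails for the positive cone of $L^p(0,1)$, $1\le p<\infty$, as the normalized functions $-1_{(0,1/n)}$ show. For $D=\{0\}$ it holds exactly when $\dim Z<\infty$, because the dual of every infinite dimensional Banach space contains a weak* null sequence of unit vectors [9,14].

**Remark 4.2** Let $C=X$ and $Z$ be infinite dimensional Hilbert spaces, let $D=\{0\}$, and let $A$ be onto with nontrivial kernel. Then $\sigma(x_n^*,z_n^*)\to0$ means that $\|x_n^*-A^*z_n^*\|\to0$. By Theorem 3.2 and the spectral theorem, $R_{SO}(H)^2$ is the least point of the essential spectrum of $AA^*$. The classical perturbation bound [3] corresponds to the least point of the whole spectrum, which can be arbitrarily smaller.
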